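# Communities in Preference Networks: The Price of Checkable Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng et al. [2016] refined the community axioms of Borgs et al. [2016] by replacing group stability, which is coNP-complete to check, with a stronger condition that can be checked in polynomial time. We prove limits on this approach. The largest community function consistent with the refined axioms is not the one identified there. We characterize it and show that its membership problem is again coNP-complete. Moreover, if NP ≠ coNP, then for every $\varepsilon>0$ each consistent function that is constructive, samplable or enumerable returns at most $n$ communities on some networks of $n$ individuals where the axioms admit $2^{n^{1-\varepsilon}}$. Under the same assumption, every efficiently checkable strengthening of group stability keeps at most $2^{n^{1/2+\varepsilon}}$ sets on some networks that have $2^{(1-\varepsilon)n}$ group-stable sets. On the positive side, we repair the clique-growing function of Zeng et al. and show that its maximum number of communities is $\Theta(n^2)$. We also construct a consistent, constructive, samplable and enumerable function that attains $2^{\lfloor n/2\rfloor}$ communities.

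## I. Introduction

There are many algorithms for detecting communities and little agreement on what they should return. One response is to write down the requirements and study all rules that meet them. Kleinberg [2002] did this for clustering functions, and Ben-David and Ackerman [2008] for clustering quality measures. Balcan et al. [2013] introduced a convenient model for overlapping communities, in which every individual ranks all individuals.

Borgs et al. [2016] gave six axioms for this model. They proved that the consistent community functions form a lattice, whose top $\mathcal C_{comp}$ is coNP-complete to check. They asked for an *ideal* function: one that is consistent, constructive, samplable and enumerable.

Zeng et al. [2016] traced the hardness to the group stability axiom GS. They replaced it with strong group stability, SGS, and gave a polynomial-time test for it. They stated that the top of the new lattice is the efficiently checkable function $\mathcal C_{scomp}$. From this they derived an ideal function whose maximum number of communities lies between $\Omega(n\log n)$ and $O(n^2)$. They also argued that SGS gives up little, because some networks still have exponentially many strongly group-stable sets.

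We ask how many of the communities admitted by the axioms a tractable function can keep. The lower bounds that we know each concern one fixed notion. Besides the result of Borgs et al., they include the quasi-polynomial bounds of Rubinstein [2017] for dense communities in graphs, and the coNP-completeness of testing Pareto optimality of a committee [Aziz et al., 2016]. Our bounds apply to every tractable function that obeys the axioms. There are four main results.

1. The function $\mathcal C_{scomp}$ violates the embedding axiom, and so does the ideal function proposed by Zeng et al. We identify the true top of the refined lattice and prove that it is coNP-complete to check.
2. If NP ≠ coNP, every constructive, samplable or enumerable function consistent with the refined axioms returns at most $n$ communities on some networks where the axioms admit $2^{n^{1-\varepsilon}}$. No network has more than $2^n$, so the exponent $1-\varepsilon$ is essentially optimal.
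3. A different strengthening of GS cannot avoid a large loss. If NP ≠ coNP, every constructive or samplable function satisfying GS keeps at most $2^{n^{1/2+\varepsilon}}$ sets on some networks where the original axioms admit $2^{(1-\varepsilon)n}$.
4. Ideal functions do exist. We repair the function of Zeng et al. and close their gap at $\Theta(n^2)$. We also give ideal functions that attain $2^{\lfloor n/2\rfloor}$ communities under the refined axioms and $2^{n-2}$ under the original ones.

Section II fixes the notation. Section III determines the top of the refined lattice, and Section IV proves the lower bounds. The constructions are in Section V, and Section VI lists open problems. Numbered results of Zeng et al. refer to their arXiv version.

## II. Preliminaries

### A. Preference networks

A *preference network* $N=(V,\Pi)$ consists of a set $V$ of $n$ individuals and, for each $s\in V$, a total order $\pi_s$ on $V$, called the *list* of $s$. We write $u\succ_s v$ if $s$ prefers $u$ to $v$. A *prefix* of a list is the set of its first few entries. A *community function* $\mathcal C$ assigns to every network $N$ a family $\mathcal C(N)$ of non-empty subsets of $V$. The individuals in $V-S$ are the *outsiders* of $S$.

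A non-empty set is a *clique* if it is a prefix of the list of each of its members. A network has at most $2n-1$ cliques [Zeng et al., 2016, proof of Lemma 19], and they can be listed by testing all prefixes.

A set $S$ is *harmonious* if, for all $u\in S$ and $v\notin S$, more than half of $S-\{u\}$ prefer $u$ to $v$. The function $\mathcal C_{grow}$ returns the sets obtained from a clique by adding individuals one at a time, so that the set is harmonious after each addition. It returns $O(n^2)$ sets, which can be listed in polynomial time [Zeng et al., 2016, Lemma 16].

### B. Existing axioms

Let $W$ and $T$ be disjoint and non-empty. An individual *weakly prefers* $W$ to $T$ if, for every $i\le\min(|W|,|T|)$, she prefers her $i$-th best element of $W$ to her $i$-th best element of $T$. For $|W|=|T|$ this is the group preference of Borgs et al.

**Definition 1.** A pair $(T,W)$ *blocks* $S$ if $\emptyset\ne T\subsetneq S$, $\emptyset\ne W\subseteq V-S$, and every member of $S-T$ weakly prefers $W$ to $T$. The set $S$ is *group-stable* if no pair with $|W|=|T|$ blocks it. It is *strongly group-stable* if no pair with $W=V-S$ blocks it.

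The axioms on a community function $\mathcal C$ are as follows.

- **A.** Relabelling the individuals relabels the communities.
- **Mon.** Suppose that every comparison $u\succ_s v$ with $s,u\in S$ and $v\in V$ that holds in $\Pi$ also holds in $\Pi'$. If $S\in\mathcal C(V,\Pi)$, then $S\in\mathcal C(V,\Pi')$.
- **Emb.** Suppose that $V'$ is a clique of $N$, and that $N'$ is the restriction of $N$ to $V'$. Then $\mathcal C(N')=\mathcal C(N)\cap2^{V'}$.
- **WC.** $V\in\mathcal C(N)$.
- **SA′.** If $\{s\}\in\mathcal C(N)$, then $s$ ranks herself first.
- **GS.** Every community is group-stable.
- **SGS.** Every community is strongly group-stable.

The original system $\mathcal A$ consists of the first five axioms and GS. (Zeng et al. showed that SA′ may replace the original self-approval axiom.) The refined system $\mathcal{SA}$ has SGS in place of GS, and it implies $\mathcal A$. The functions $\mathcal C_{comp}$ and $\mathcal C_{scomp}$ return all group-stable and all strongly group-stable sets, respectively, except the singletons forbidden by SA′.

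A function is *constructive* if membership can be decided in polynomial time. It is *enumerable* if $\mathcal C(N)$ can be listed in time $O(n^\kappa|\mathcal C(N)|)$ for a constant $\kappa$. It is *samplable* if a randomized polynomial-time algorithm outputs either a community or a failure symbol, and outputs each community with positive probability. This weak definition makes our lower bounds stronger. The samplers that we construct are uniform conditioned on success, and fail with exponentially small probability.

### C. Properties

We will test weak preference by counting inside prefixes.

**Lemma 1.** *An individual weakly prefers $W$ to $T$ if and only if every prefix $X$ of her list satisfies $W\subseteq X$ or $|X\cap W|\ge|X\cap T|$. If $|W|=|T|$, the first alternative implies the second.*

*Proof.* Suppose she weakly prefers $W$, and put $j=\min(|X\cap T|,|W|)$. The prefix $X$ contains her best $j$ elements of $T$, and therefore her best $j$ elements of $W$. This gives one of the two alternatives.

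Conversely, let $i\le\min(|W|,|T|)$ and let $X$ end at her $i$-th best element of $T$. Either alternative puts at least $i$ elements of $W$ in $X$. The last assertion is immediate. ∎

**Lemma 2.**

*(a) Suppose that $(T,W)$ blocks $S$. If $X\subseteq S$ is a prefix of the list of some member of $S-T$, then $X\subseteq S-T$.*

*(b) Suppose that $S$ is partitioned into non-empty sets $P$ and $T$, and that every member of $P$ prefers the outsider $w$ to all of $T$. Then $(T,\{w\})$ blocks $S$. In particular, an unblocked set with at least two members contains the first choice of each member.*

*Proof.* In (a), $X$ contains no element of $W$, so by Lemma 1 it contains none of $T$. Part (b) restates the definition. For its last assertion, take $P$ to be a single member. ∎

## III. The Top of the Refined Lattice

### A. SGS and embedding

The intersection lemma of Zeng et al. rests on the assertion that $\mathcal C_{scomp}$ satisfies Emb. Adding one individual to their running example shows that it does not.

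**Example 1.** Let $N$ have individuals $1,\dots,6$, where $1,2,3$ have the list $[123456]$ and $4,5,6$ have the list $[456123]$. Obtain $N^+$ by adding an individual $7$ whom everybody ranks last. Put $S=\{1,2,3,4\}$.

In $N$, the pair $(\{1,2,3\},\{5,6\})$ blocks $S$, so $S\notin\mathcal C_{scomp}(N)$.

In $N^+$, suppose that $(T,\{5,6,7\})$ blocks $S$. By Lemma 2(a), none of $1,2,3$ lies in $S-T$, so $T=\{1,2,3\}$. But individual $4$ prefers $3$ to $7$, and so does not weakly prefer $\{5,6,7\}$ to $T$. Hence $S\in\mathcal C_{scomp}(N^+)$. Also $S\in\mathcal C_{grow}(N^+)$, since $\{1,2,3\}$ is a clique and $S$ is harmonious.

Thus both $\mathcal C_{scomp}$ and $\mathcal C_{grow}\cap\mathcal C_{scomp}$ violate Emb. Lemma 8 and Theorems 9 and 17 of Zeng et al. are therefore false as stated. Their test for strong group stability is not affected.

### B. Hereditary stability

The example suggests that a community must remain strongly group-stable when outsiders are deleted.

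**Definition 2.** A set is *hereditarily stable* if no pair blocks it. The function $\mathcal C_{top}$ returns all hereditarily stable sets, except the singletons forbidden by SA′.

**Theorem 3.** *The function $\mathcal C_{top}$ is $\mathcal{SA}$-consistent and contains every $\mathcal{SA}$-consistent function. If $\mathcal C$ satisfies A, Mon, Emb and WC, then $\mathcal C\cap\mathcal C_{top}$ is $\mathcal{SA}$-consistent.*

*Proof.* Axioms A, WC, SA′ and SGS are immediate. The condition on singletons is preserved under the changes considered in Mon and Emb, so only blocking needs attention.

*Mon.* Let $\Pi,\Pi'$ be as in the axiom, and suppose that $(T,W)$ blocks $S$ in $\Pi'$. A member of $S$ orders $T$ identically in the two profiles. If she prefers $w\in W$ to $t\in T$ in $\Pi'$, she also does so in $\Pi$. Hence $(T,W)$ blocks $S$ in $\Pi$.

*Emb.* Let $S\subseteq V'$. A blocking pair in $N'$ is also one in $N$. Conversely, let $(T,W)$ block $S$ in $N$, and put $W'=W\cap V'$. Members of $S$ rank $V'$ first, so $W'$ is non-empty and consists of their best $|W'|$ elements of $W$. Hence $(T,W')$ blocks $S$ in $N'$.

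*Maximality.* This step uses the outsider departure argument of Borgs et al. Let $\mathcal C$ be $\mathcal{SA}$-consistent, let $S\in\mathcal C(N)$, and suppose that $(T,W)$ blocks $S$. In every list, move the individuals outside $V'=S\cup W$ to the end, keeping the order within each of the two parts. By Mon, $S$ is still a community. By Emb, it is a community of the restriction to $V'$. There $W$ is the whole set of outsiders, which contradicts SGS.

Finally, A, Mon, Emb and WC are preserved by intersection, and SGS and SA′ pass to subfamilies. ∎

## IV. Complexity and Richness

### A. The refined axioms

By Theorem 3, $\mathcal C_{top}(N)$ is exactly the family of sets that the refined axioms allow to be communities of $N$. We show that even its rough size is hard to determine.

**Theorem 4.** *Membership in $\mathcal C_{top}$ is coNP-complete. For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish $|\mathcal C_{top}(N)|\le n$ from $|\mathcal C_{top}(N)|\ge2^{n^{1-\varepsilon}}$.*

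**Theorem 5.** *Assume NP ≠ coNP. Let $\mathcal C$ be an $\mathcal{SA}$-consistent function that is constructive, samplable or enumerable. For every $\varepsilon\in(0,1)$ there are arbitrarily large networks $N$ with*
$$|\mathcal C(N)|\le n\qquad\text{and}\qquad|\mathcal C_{top}(N)|\ge 2^{n^{1-\varepsilon}}.$$
*For enumerable $\mathcal C$, the assumption P ≠ NP suffices.*

We reduce from Vertex Cover [Karp, 1972]. Voters who represent edges are a familiar device in committee elections; see, for example, Aziz et al. [2016]. Two additional features are needed here. The hardness must come from pairs with $|W|<|T|$, since any other blocking pair remains one when $W$ is enlarged to $V-S$. We must also control every subset of the network, not just one candidate.

**The network.** Let $H=(Q,F)$ be a graph with at least one edge, let $1\le k\le|Q|$, and let $m\ge1$. There is a set $D$ of $|Q|+k$ individuals, and there are $m$ *districts* $L_i=R_i\cup Y_i\cup O_i$, where

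- $R_i=\{r^i_0\}\cup\{r^i_f:f\in F\}$;
- $Y_i=\{y^i_v:v\in Q\}$;
- $O_i=B_i\cup Z_i$, with $B_i=\{b^i_v:v\in Q\}$ and $|Z_i|=k$.

Note that $|D|=|O_i|\ge3$. Fix a total order $\sigma$ of the form
$$D,\ R_1,\ Y_1,\ \dots,\ R_m,\ Y_m,\ O_1,\ \dots,\ O_m,$$
and let $d$ be the first element of $D$. Fix a cyclic order on each $O_i$, and write $o^+$ for the successor of $o$.

The table gives the beginning of each list. Each set in it is written in the order $\sigma$, and all unlisted individuals follow in the order $\sigma$.

| Individual | Beginning of the list |
|---|---|
| $x\in D$ | $D$ |
| $r^i_0$ | $R_i,\ Z_i,\ Y_i,\ B_i$ |
| $r^i_{uv}$, for $uv\in F$ | $R_i,\ \{b^i_u,b^i_v\},\ d,\ O_i-\{b^i_u,b^i_v\}$ |
| $y^i_v$ | $R_i,\ O_i-\{b^i_v\},\ D,\ b^i_v$ |
| $o\in O_i$ | $o^+,\ O_i-\{o^+\},\ D$ |

Put $S_0=D\cup\bigcup_i(R_i\cup Y_i)$. For $I\subseteq\{1,\dots,m\}$, put $S_I=S_0\cup\bigcup_{i\in I}O_i$.

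**Lemma 6.** *If $H$ has no vertex cover of size at most $k$, then all $2^m$ sets $S_I$ are hereditarily stable.*

*Proof.* Suppose that $(T,W)$ blocks $S_I$, and put $P=S_I-T$. Steps 1 and 2 are repeated uses of Lemma 2(a).

*Step 1: $D\subseteq T$.* The members of $D$ have the prefix $S_0$. If one of them lies in $P$, then $S_0\subseteq P$. For each $i\in I$, the prefix $L_i$ of $r^i_0$ then gives $O_i\subseteq P$. So $T$ is empty, a contradiction.

*Step 2: $P\cap L_i=\emptyset$ for $i\in I$.* The members of $O_i$ have the prefix $O_i\cup\{d\}$, so none of them lies in $P$. If $P$ met $R_i\cup Y_i$, it would contain $R_i$. Through $r^i_0$ it would then contain $O_i$, which we have just excluded.

*Step 3: a small cover.* Since $P\ne\emptyset$, it meets $R_i\cup Y_i$ for some $i\notin I$, and then $R_i\subseteq P$. Put $J=\{v:b^i_v\in W\}$. We apply Lemma 1 to three kinds of prefix.

For an edge $uv$, the prefix $R_i\cup\{b^i_u,b^i_v,d\}$ of $r^i_{uv}$ contains $d\in T$. It must therefore contain an element of $W$. Hence $J$ is a vertex cover, and in particular $J\neq\emptyset$.

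For $v\in J$, the prefix $R_i\cup(O_i-\{b^i_v\})\cup D$ of $y^i_v$ misses $b^i_v\in W$. It contains $|O_i|$ elements of $T$ and fewer elements of $W$. Hence $y^i_v\in T$.

The prefix $R_i\cup Z_i\cup Y_i$ of $r^i_0$ misses the non-empty set $W\cap B_i$. Therefore
$$|J|\le|T\cap Y_i|\le|W\cap Z_i|\le k,$$
contrary to the assumption. ∎

**Lemma 7.** *Suppose that $H$ has a vertex cover of size at most $k$. Then every set $S$ with $R_i\cup\{d\}\subseteq S$ and $S\cap O_i=\emptyset$ is blocked.*

*Proof.* Let $J$ be such a cover, and put
$$W=Z_i\cup\{b^i_v:v\in J\},\qquad P=R_i\cup\bigl(S\cap\{y^i_v:v\notin J\}\bigr),\qquad T=S-P.$$
Then $d\in T$. We check the condition of Lemma 1 for each member of $P$.

- For $r^i_0$, a prefix that misses part of $W$ lies inside $L_i$. There are at most $k$ elements of $T$ in $L_i$, and they all come after the $k$ elements of $Z_i$.
- For $r^i_{uv}$, a prefix that misses part of $W$ lies inside $R_i\cup O_i\cup\{d\}$. The only element of $T$ there is $d$. It comes after $b^i_u$ and $b^i_v$, at least one of which is in $W$.
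- For $y^i_v$ with $v\notin J$, all of $W$ comes before all of $T$. ∎

**Lemma 8.** *If $H$ has a vertex cover of size at most $k$, then $|\mathcal C_{top}(N)|\le n$.*

*Proof.* We show that each $S\in\mathcal C_{top}(N)$ has one of the following types, where initial segments refer to $\sigma$:

1. a non-empty initial segment of $D$ or of some $R_i$;
2. some $O_i$;
3. $D\cup L_1\cup\dots\cup L_{j-1}\cup R_j\cup O_j\cup Y'$, where $Y'$ is a possibly empty initial segment of $Y_j$.

This suffices, because there are $|D|+m(|R_1|+|Y_1|+2)\le n$ such sets.

Only $d$ and the first elements of the sets $R_i$ rank themselves first, so singletons have type 1. Assume that $|S|\ge2$ and that $S$ has neither type 1 nor type 2. Each contradiction below comes from Lemma 2(b).

*Step 1: each of $D$, $R_i$, $O_i$ is contained in $S$ or disjoint from it.* The set $S$ contains the first choice of each member. This proves the claim for $O_i$. It also shows that $S$ meets $R_i$ if it meets $Y_i$.

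Now let $X$ be $D$ or $R_i$, and suppose that $S$ meets $X$. Then $S$ contains the first element of $X$. If $X\not\subseteq S$, let $w$ be the first missing element of $X$, and let $P$ be the set of its predecessors in $X$. The members of $P$ prefer $w$ to everyone else outside $P$. Hence $S=P$, which has type 1.

*Step 2: $D\subseteq S$.* Suppose that $S\cap D=\emptyset$. If $S$ contains some $O_i$, then $S\ne O_i$, and $P=O_i$, $w=d$ give a blocking pair.

Otherwise $S$ misses every $O_i$, so it properly contains some $R_i$. Take $P=R_i$ and any $w\in Z_i$. In the list of a member of $R_i$, only elements of $R_i\cup O_i\cup\{d\}$ precede $w$. So we again have a blocking pair.

*Step 3: the earlier districts.* Since $S\ne D$, there is a largest $j$ such that $S$ meets $L_j$. Put $T=S\cap L_j$ and $P=S-T$, so that $D\subseteq P$.

For $i<j$, every individual outside $L_j$ prefers each element of $R_i\cup Y_i$ to all of $L_j$. Hence $R_i\cup Y_i\subseteq S$. If $S$ missed $R_j$, then $T=O_j$ by Step 1. Everyone outside $L_j$ prefers each element of $R_j$ to all of $O_j$, so this is impossible too. Thus $R_i\subseteq S$ for all $i\le j$. Lemma 7 and Step 1 now give $O_i\subseteq S$ for all $i\le j$.

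*Step 4: the last district.* Everybody orders $Y_j$ according to $\sigma$. If an outsider $w\in Y_j$ preceded a member $y\in S\cap Y_j$, then $(\{y\},\{w\})$ would block $S$. So $S\cap Y_j$ is an initial segment, and $S$ has type 3. ∎

*Proof of Theorem 4.* A blocking pair or a violation of SA′ certifies non-membership. By Lemmas 6 and 7, $S_0\in\mathcal C_{top}(N)$ if and only if $H$ has no cover of size at most $k$. Taking $m=1$ proves coNP-completeness.

For the gap, put $\ell=|F|+1+3|Q|+2k$, so that $n\le\ell m$. Choose an integer $c\ge1/\varepsilon$ and let $m=\ell^c$. The network has polynomial size, and $m\ge n^{c/(c+1)}\ge n^{1-\varepsilon}$. Lemmas 6 and 8 give the two alternatives. ∎

*Proof of Theorem 5.* Suppose that the conclusion fails for $\mathcal C$ and $\varepsilon$, and use the reduction just given. If $H$ has a cover of size at most $k$, then $|\mathcal C(N)|\le n$ by Theorem 3 and Lemma 8. If it has none, then $|\mathcal C_{top}(N)|\ge2^{n^{1-\varepsilon}}$, and so $|\mathcal C(N)|>n$ whenever the instance is large enough.

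If $\mathcal C$ is constructive, $n+1$ distinct communities therefore certify that there is no cover. If it is samplable, $n+1$ runs of the sampler that output distinct communities do the same. In both cases NP = coNP.

If $\mathcal C$ is enumerable in time $c'n^\kappa|\mathcal C(N)|$, run the enumeration for $c'n^{\kappa+1}$ steps. It halts within this time with at most $n$ sets exactly when $|\mathcal C(N)|\le n$. Hence P = NP, and in particular NP = coNP. ∎

One might hope at least for a best constructive function below $\mathcal C_{top}$. This also fails.

**Corollary 9.** *If P ≠ NP, every constructive $\mathcal{SA}$-consistent function is strictly contained in another one.*

*Proof.* Let $\mathcal C$ be such a function. By Theorems 3 and 4, it omits some member of some $\mathcal C_{top}(N)$, say of size $s$. In every network, add to $\mathcal C$ all members of $\mathcal C_{top}$ of size at most $s$. The result is $\mathcal{SA}$-consistent. To test a set $S$ of size at most $s$, it suffices to try each $T\subsetneq S$ with $W=V-S$ and with every $W$ smaller than $T$. This takes polynomial time, since $s$ is fixed. ∎

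### B. Every strengthening of GS

The preceding results concern SGS. We now allow any efficiently checkable replacement for GS that implies it, and we assume no other axiom. We use the hardness of graph colouring in the gap form in which it was proved. Here $\chi$ is the chromatic number and $\alpha$ the independence number.

**Theorem 10** (Feige and Kilian [1998], derandomized by Zuckerman [2007]). *For every $\eta\in(0,1/2)$, it is NP-hard to distinguish $q$-vertex graphs with $\chi\le q^\eta$ from those with $\alpha\le q^\eta$. Yes-instances of the NP problem are mapped to the first case.*

**Theorem 11.** *Fix $\varepsilon\in(0,1/2)$.*

*(a) It is NP-hard to distinguish networks with at most $2^{n^{1/2+\varepsilon}}$ group-stable sets from networks with $|\mathcal C_{comp}(N)|\ge2^{(1-\varepsilon)n}$.*

*(b) Assume NP ≠ coNP. For every constructive or samplable function $\mathcal C$ satisfying GS, there are arbitrarily large networks $N$ with*
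$$|\mathcal C(N)|\le2^{n^{1/2+\varepsilon}}\qquad\text{and}\qquad|\mathcal C_{comp}(N)|\ge2^{(1-\varepsilon)n}.$$

The idea is to make a blocking pair choose an independent set among the outsiders. If the graph has few colours, every sufficiently varied set of outsiders contains one.

*Proof.* Put $\eta=\varepsilon/2$, and let $H=(Q,F)$ be an instance of Theorem 10 with $q$ large. Put $k=\lfloor q^\eta\rfloor+1\ge2$. The network has the following individuals:

- a class $E_v$ of $qk$ individuals for each $v\in Q$;
- a set $D=\{d_1,\dots,d_k\}$, in this order;
- a set $R$, with one individual $r_f$ for each $f\subseteq Q$ that is an edge or a single vertex.

Write $E=\bigcup_{v\in Q}E_v$ and $E_f=\bigcup_{v\in f}E_v$. Fix orders on $R$ and $E$. Sets in the table are written in the fixed orders unless stated otherwise.

| Individual | List |
|---|---|
| $e\in E$ | $R,\ E,\ D$ |
| $r_f$ | $R,\ E-E_f,\ D-\{d_k\},\ E_f,\ d_k$ |
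| $d_i$, for $i<k$ | $R,\ D,\ E$ |
| $d_k$ | $R,\ D,\ E$ reversed |

**Claim 1.** *If $\alpha(H)<k$, every $S\supseteq R\cup D$ is group-stable.*

Suppose that $(T,W)$ blocks $S$ with $|T|=|W|$, and put $P=S-T$. Every list begins with $R$, so $R\subseteq P$ by Lemma 2(a).

If $P$ meets $D$, then likewise $D\subseteq P$, and so $T,W\subseteq E$. Since $d_1$ and $d_k$ order $E$ oppositely, the sum of the positions of $W$ in $E$ is both smaller and larger than that of $T$. This is impossible, so $D\subseteq T$.

Put $\varphi_v=|W\cap E_v|-|T\cap E_v|$. From $|W|=|T|$ we get $\sum_v\varphi_v=k$. Lemma 1, applied to the prefix of $r_f$ that ends with $D-\{d_k\}$, gives $\sum_{v\notin f}\varphi_v\ge k-1$. Therefore
$$\sum_{v\in f}\varphi_v\le1\qquad\text{for every edge or single vertex } f.$$
So no $\varphi_v$ exceeds $1$, at least $k$ of them equal $1$, and the corresponding vertices are independent. This contradiction proves Claim 1.

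Call a set $S$ *special* if one of the following holds:

1. $S$ is a singleton;
2. $S$ meets each of $R$, $D$ and the classes $E_v$ in a possibly empty initial segment;
3. $S\supseteq R\cup D$, and the outsiders of $S$ meet fewer than $k^2$ classes.

**Claim 2.** *If $\chi(H)\le k$, every group-stable set is special.*

Let $S$ be group-stable with $|S|\ge2$. Then no outsider is preferred to a given member by all of $S$.

All individuals other than $d_k$ agree on the orders inside $R$, inside $D$ and inside each $E_v$. So if $d_k\notin S$, condition 2 holds.

Now let $d_k\in S$. Everybody prefers each other element of $R\cup D$ to $d_k$, so $R\cup D\subseteq S$. Suppose that the outsiders meet at least $k^2$ classes. In a proper $k$-colouring of $H$, some $k$ of these classes have the same colour. Form $W$ by taking one outsider from each of them.

The members of $S\cap E$ prefer all of $W$ to all of $D$. Each $E_f$ contains at most one element of $W$. So $r_f$ ranks at least $k-1$ elements of $W$ before $D-\{d_k\}$, and all $k$ before $d_k$. Hence $(D,W)$ blocks $S$ with $|W|=|D|$, a contradiction. Condition 3 therefore holds, which proves Claim 2.

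It remains to count. We have $n\ge q^2k$, so $q\le\sqrt n$ and $k\le2n^{\eta/2}$. For large $q$, the number of special sets is at most
$$n+(n+1)^{q+2}+2^{q+qk^3}\le2^{n^{1/2+\varepsilon}},$$
because $qk^3\le8n^{1/2+3\varepsilon/4}$. This bound holds for every $H$.

Also $|R|+|D|\le2q^2\le2n/k\le\varepsilon n$ for large $q$. So Claim 1 provides at least $2^{(1-\varepsilon)n}$ members of $\mathcal C_{comp}(N)$. This proves (a).

Suppose that the conclusion of (b) fails. For all large instances with $\alpha(H)<k$, the family $\mathcal C(N)$ then contains a set that is not special. By Claim 2, it contains no such set when $\chi(H)\le k$. Being special can be tested in polynomial time. So a non-special community, or a run of the sampler producing one, certifies the second case of Theorem 10. Hence NP = coNP. ∎

## V. Constructing Community Functions

Section IV shows that, if NP ≠ coNP, tractable functions must be poor on some networks. We now examine how rich they can be on others.

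One observation verifies Mon and Emb for $\mathcal C_{grow}$ and for every function below. In each case, membership of $S$ is a monotone combination of conditions of the following form: *for every $v$ outside a given subset of $S$, enough of certain comparisons $u\succ_s v$ hold*. Here $s,u\in S$, and the requirement is met when all the comparisons hold. A change of profile allowed by Mon preserves these comparisons. In the setting of Emb, those with $v\in V'$ are unchanged, and those with $v\notin V'$ all hold. Axioms A and WC are immediate in each case.

### A. $\mathcal C_{grow}$: a repair and a tight bound

**Definition 3.** Let $\Gamma(S)$ be the digraph on $S$ with an arc from $s$ to $t$ whenever $s$ prefers $t$ to every outsider. The function $\mathcal C_{conn}$ returns the sets $S$ for which $\Gamma(S)$ is strongly connected, except the singletons forbidden by SA′.

**Lemma 12.** *The function $\mathcal C_{conn}$ is constructive and $\mathcal{SA}$-consistent.*

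*Proof.* If $(T,W)$ blocks $S$, then by Lemma 2(a) no arc leaves $S-T$. Hence $\mathcal C_{conn}\subseteq\mathcal C_{top}$, which gives SGS. The other axioms were discussed above, and strong connectivity can be tested in polynomial time. ∎

**Theorem 13.** *The function $\mathcal C_{grow}\cap\mathcal C_{conn}$ is $\mathcal{SA}$-consistent, constructive, samplable and enumerable. Its maximum number of communities on $n$ individuals is $\Theta(n^2)$. The same bound holds for $\mathcal C_{grow}\cap\mathcal C_{scomp}$ and for $\mathcal C_{grow}$.*

*Proof.* Consistency follows from Lemma 12 and the observation above. The three algorithmic properties follow by listing $\mathcal C_{grow}(N)$ and filtering it. The upper bound is that of Zeng et al. Since $\mathcal C_{conn}\subseteq\mathcal C_{scomp}$, one lower bound covers all three functions.

Let $m=\lfloor n/5\rfloor$. Take individuals $c_1,\dots,c_{2m}$ and disjoint triples $K_1,\dots,K_m$ with union $K$. Any remaining individuals go at the end of all lists. Let $\tau_j$ be an order on $K$ that begins with an element of $K_j$.

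| Individual | List |
|---|---|
| $x\in K_j$ | $K_j,\ c_1,\dots,c_{2m},\ K-K_j$ |
| $c_{2j-1}$ | $c_1,\dots,c_{2m},\ \tau_j$ reversed |
| $c_{2j}$ | $c_1,\ \tau_j,\ c_2,\dots,c_{2m}$ |

Each $K_j$ is a clique. Put $S_{j,t}=K_j\cup\{c_1,\dots,c_t\}$ for $1\le t\le2m$.

**Claim 1.** *Every $S_{j,t}$ is harmonious.*

Let $u$ be a member and $v$ an outsider. All three members of $K_j$ prefer $u$ to $v$. So does at least one member of each pair $\{c_{2i-1},c_{2i}\}$:

- if $u\notin K$, then $c_{2i-1}$ does;
- if $u\in K$ and $v\notin K$, then $c_{2i}$ does, since $v\ne c_1$;
- if $u,v\in K$, the two have opposite opinions.

Hence at least $2+\lfloor t/2\rfloor$ of the $t+2$ members other than $u$ prefer $u$ to $v$. This is more than half.

**Claim 2.** *If $t\ge2j$, then $\Gamma(S_{j,t})$ is strongly connected.*

Every member has an arc to $c_1$, and $c_1$ has an arc to $c_{2j}$. The latter has an arc to the first element of $\tau_j$, which in turn has arcs to all members.

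By Claim 1, all the sets $S_{j,t}$ are grown from cliques. By Claim 2, at least $\sum_{j=1}^m(2m-2j+1)=m^2$ of them lie in $\mathcal C_{conn}(N)$. ∎

### B. Ideal functions with exponentially many communities

The quadratic bound comes from the way $\mathcal C_{grow}$ is defined. Ideal functions can be much richer if a clique may take in several individuals independently.

**Definition 4.** Let $K$ be a clique, and let $e\notin K$ be an individual whose list has $K$ as a prefix. Call $e$ a *nominee* of $K$ if some member of $K$ ranks $e$ immediately after $K$. Call $e$ a *partner* of $K$ if $|K|=2$ and no individual outside $K$ is preferred to $e$ by both members of $K$.

The function $\mathcal C_{nom}$ returns every clique together with any subset of its nominees. The function $\mathcal C_{pair}$ returns every clique together with any subset of its partners.

**Theorem 14.** *Both functions are constructive, samplable and enumerable. The function $\mathcal C_{nom}$ is $\mathcal{SA}$-consistent and has at least $2^{\lfloor n/2\rfloor}$ communities on some network of each size $n\ge2$. The function $\mathcal C_{pair}$ is $\mathcal A$-consistent and has at least $2^{n-2}$ communities on some network of each size $n\ge2$.*

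*Proof.* **Algorithms.** Each family is a union of fewer than $2n$ intervals $\{S:K\subseteq S\subseteq K\cup M_K\}$, which can be computed in polynomial time. This gives a membership test. To enumerate, run through the intervals and output a set only in the first interval containing it. Each set is examined fewer than $2n$ times.

To sample, use the method of Karp et al. [1989]. Choose a uniform pair consisting of an interval and a set in it, and accept if this is the first interval containing the set. An accepted set is uniform. With fair coins a trial succeeds with probability at least $1/(4n)$, so $n^2$ trials suffice.

**Consistency.** Axioms A, Mon, Emb and WC were discussed above. The only singletons returned are cliques, which gives SA′. For $S\in\mathcal C_{nom}(N)$, the digraph $\Gamma(S)$ has arcs from every member to all of $K$, and an arc from $K$ to each nominee in $S$. So $S\in\mathcal C_{conn}(N)$, which gives SGS.

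Cliques are unblocked. For $\mathcal C_{pair}$ it remains to consider a set $S$ consisting of a clique $K=\{a,b\}$ and some partners. Suppose that $(T,W)$ blocks $S$ with $|T|=|W|$. By Lemma 2(a), $a,b\in S-T$.

Let $\Phi$ be the set of $e\notin K$ such that no individual outside $K$ is preferred to $e$ by both $a$ and $b$. Then $T\subseteq\Phi$, and $a$ and $b$ order $\Phi$ oppositely. For each $w\in W$, choose $w^*\in\Phi$ that both rank at least as high as $w$. Number $\Phi$ in the order of $a$. The preference of $a$ makes the sum of the numbers of the $w^*$, with multiplicity, smaller than the sum for $T$. The preference of $b$ makes it larger. This contradiction proves GS.

**Richness.** For $\mathcal C_{nom}$ we use the heroes and sidekicks of Borgs et al. and Zeng et al. Everybody ranks a set $K$ of $\lceil n/2\rceil$ heroes first, and each remaining individual is ranked next by a different hero. Then $K$ has $\lfloor n/2\rfloor$ nominees.

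For $\mathcal C_{pair}$, everybody ranks $\{a,b\}$ first, and $a$ and $b$ order the others oppositely. Then all $n-2$ others are partners. ∎

## VI. Conclusion

Strong group stability is easy to check on its own, but together with monotonicity and embedding it forces a coNP-complete condition. If NP ≠ coNP, every constructive, samplable or enumerable function in the refined system keeps only linearly many communities on some networks where almost exponentially many are allowed. Under the same assumption, every other checkable strengthening of group stability loses all but an exponentially small fraction of the group-stable sets on some networks. Ideal functions nevertheless exist, and they can have exponentially many communities.

Several quantitative questions remain. Can $2^{n^{1-\varepsilon}}$ in Theorem 5 be raised to $2^{\Omega(n)}$? Can the exponent $1/2$ in Theorem 11 be lowered? We also do not know whether Theorem 11(b) holds for functions that are only assumed to be enumerable.
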